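# Minimal integral combinations of Heavisides and a characterization of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Key words** Feedforward neural network, Heaviside function, integral formula, minimal weight, Radon transform, moment conditions, hyperbolic polynomial, ellipsoid

**MSC (2020)** Primary: 44A12, 52A20; Secondary: 41A30, 44A60, 68T07

A smooth function on a convex body in $\mathbb R^d$, $d\ge2$, is, up to an additive constant, an integral combination of Heaviside plane waves. Call the weight in such a formula minimal if it has the least $L^1$ norm among all weights representing the same function. We show that nonzero real-analytic minimal weights exist if and only if the body is an ellipsoid. On any other convex body, a Baire-generic smooth function has no minimal weight whose dependence on the bias is almost everywhere nonzero with finitely many changes of sign. On the ball, interlacing hyperbolic polynomials describe all analytic minimal weights and give sharp lower bounds for the norm.

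## 1 Introduction

Kainen, Kůrková and Vogt [8] represent a smooth decaying function on $\mathbb R^d$ by an integral formula

$$f(\mathbf x)=\int_{S^{d-1}\times\mathbb R}w_f(\mathbf e,s)\,\vartheta(\mathbf e\cdot\mathbf x-s)\,d\mathbf e\,ds,$$

where $\vartheta$ is the Heaviside function and $w_f$ is explicit. In their closing section they note that the weight is not unique and propose minimizing its cost. A natural cost is the $L^1$ norm, which controls approximation by finite networks (Barron [2], Kůrková, Kainen and Kreinovich [13]).

When $f$ must be represented on all of $\mathbb R^d$, Radon inversion essentially settles this problem; see Ongie, Willett, Soudry and Srebro [14] for rectified linear units. On a bounded set many more weights compete. One would then like an improved representation theorem that returns a weight of least cost and keeps the regularity of $w_f$, which is real-analytic when, for example, $f$ is a sum of Gaussians.

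We show that the shape of the set obstructs such an improvement. On a convex body other than an ellipsoid, *every* nonzero analytic weight can be replaced by a strictly cheaper weight. The obstruction depends only on the signs of the weight, and it also applies to generic smooth functions. On the ball we determine exactly how far the cost of $w_f$ can be lowered. The closest earlier result that we know is Boman's theorem [3] on Radon transforms supported on tangent hyperplanes.

Section 2 fixes notation, Section 3 gives a test for minimality, and Section 4 states the results. Section 5 treats weights with one change of sign. Three lemmas in Section 6 prepare the proof of the main theorem in Section 7. Section 8 deals with the ball and the cube, shows that the hypotheses are needed, and compares the results with earlier work. Section 9 lists some open questions.

## 2 Weights and their cost

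Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is a *convex body*, that is, a compact convex set with nonempty interior. Its support function is $h(\mathbf e)=\max_{\mathbf x\in K}\mathbf e\cdot\mathbf x$. The closed unit ball is $B$. The space $C^\infty(K)$ consists of restrictions of smooth functions, with the Fréchet topology given by the norms of $C^r(K)$.

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. We index the unit $\vartheta(\mathbf e\cdot\mathbf x-s)$ by its direction $\mathbf e\in S^{d-1}$ and its threshold $s$, the negative of the bias. Put

$$I_{\mathbf e}=[-h(-\mathbf e),h(\mathbf e)],\qquad Z_K=\{(\mathbf e,s):\mathbf e\in S^{d-1},\ s\in I_{\mathbf e}\}.$$

Units with parameters outside $Z_K$ are constant on $K$.

A *weight* is a real function $w\in L^1(Z_K)$. It *represents* $f$ if, for some constant $c$ and all $\mathbf x\in K$,

$$f(\mathbf x)=c+\int_{Z_K}w(\mathbf e,s)\vartheta(\mathbf e\cdot\mathbf x-s)\,d\mathbf e\,ds=c+\int_{S^{d-1}}\int_{-h(-\mathbf e)}^{\mathbf e\cdot\mathbf x}w(\mathbf e,s)\,ds\,d\mathbf e. \tag{2.1}$$

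The *cost* of $w$ is $\|w\|_1$. The output bias $c$ is not charged. We write $V_K(f)$ for the infimum of the costs of weights representing $f$, and call a weight *minimal* if it attains this infimum for the function it represents. A weight is *null* if it represents a constant. A function on $Z_K$ is *odd* if it changes sign under $(\mathbf e,s)\mapsto(-\mathbf e,-s)$.

By [8, Theorem 4.2], every Schwartz function $f$ is represented on $K$ by the odd weight

$$w_f(\mathbf e,s)=\int_{\mathbb R^d}\triangle^mf(\mathbf y)\,\kappa(\mathbf e\cdot\mathbf y-s)\,d\mathbf y,\qquad m=\lceil (d+1)/2\rceil. \tag{2.2}$$

Here $\kappa(t)$ is a constant multiple of $\vartheta(-t)$ when $d$ is odd, and of $t-t\log|t|$ when $d$ is even. In particular, every member of $C^\infty(K)$ has a weight.

An invertible affine map of $\mathbb R^d$ induces an analytic diffeomorphism of $S^{d-1}\times\mathbb R$ that takes parallel hyperplanes to parallel hyperplanes. Transporting $w\,d\mathbf e\,ds$ by this diffeomorphism preserves cost and minimality, as well as the regularity properties considered below. Statements about ellipsoids therefore reduce to statements about $B$.

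## 3 Moments and certificates

A *form of degree $k$* is a real homogeneous polynomial of degree $k$, possibly zero. Multiplication by $\|\mathbf e\|^2$ raises the degree of a form by two without changing its values on the sphere.

We use Helgason's range and support theorems [7, Chapter I]. Suppose $g\in C_c^\infty(S^{d-1}\times\mathbb R)$ satisfies $g(-\mathbf e,-s)=g(\mathbf e,s)$, and $\int s^kg(\mathbf e,s)\,ds$ agrees with a form of degree $k$ for every $k\ge0$. Then $g(\mathbf e,s)$ is the integral of some $\nu\in C_c^\infty(\mathbb R^d)$ over the hyperplane $\mathbf e\cdot\mathbf x=s$. If $g$ vanishes outside $Z_K$, then $\nu$ is supported in $K$.

Extend a real $\phi\in L^\infty(Z_K)$ by zero, and define its *moments* by

$$m_k(\mathbf e)=k\int_{\mathbb R}s^{k-1}\phi(\mathbf e,s)\,ds,\qquad k\ge1.$$

**Lemma 3.1** *The following are equivalent:*

(a) *$\int\phi w=0$ for every null weight $w$;*

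(b) *each $m_k$ agrees almost everywhere with a form of degree $k$.*

*In this case $\phi$ is odd. It is also the $L^2$ limit of smooth functions*

$$\phi_j(\mathbf e,s)=\int\nu_j(\mathbf x)\vartheta(\mathbf e\cdot\mathbf x-s)\,d\mathbf x$$

*with $\|\phi_j\|_\infty\le\|\phi\|_\infty$, where $\nu_j\in C_c^\infty(\mathbb R^d)$ is supported in $K$ and has integral zero.*

P r o o f. Let $a\in L^2(S^{d-1})$ be orthogonal to all forms of degree $k$. By (2.1), the weight $k\,a(\mathbf e)s^{k-1}$ is null. So (a) gives $\int a\,m_k=0$ for every such $a$, which is (b).

Assume (b). The functions $\phi(\mathbf e,s)$ and $-\phi(-\mathbf e,-s)$ have the same moments, so $\phi$ is odd. Translations preserve (b), so we may suppose that $0$ is interior to $K$. Set

$$\phi_j(\mathbf e,s)=\int_{SO(d)}\int_{\mathbb R}\phi\big(U\mathbf e,(s-t)/r_j\big)\,\gamma_j(t)\rho_j(U)\,dt\,dU,$$

where $r_j\uparrow1$, and $\gamma_j,\rho_j$ are smooth nonnegative approximate identities with $\gamma_j$ even. If their supports shrink fast enough, $\phi_j$ is supported in $Z_K$. It is smooth, is bounded by $\|\phi\|_\infty$, and tends to $\phi$ in $L^2$.

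The $k$-th moment of $\phi_j$ is a linear combination of rotational averages of the $m_i$ with $i\le k$ and $k-i$ even. Hence $\phi_j$ satisfies (b), and Helgason's theorems apply to $-\partial_s\phi_j$. They give the function $\nu_j$.

If $w$ is null, Fubini's theorem gives $\int\phi_jw=0$. Letting $j\to\infty$ proves (a). □

A function $\phi$ with these properties and with $|\phi|\le1$ will be called a *certificate*.

**Lemma 3.2** *If $w$ represents $f$, then $V_K(f)=\max_\phi\int\phi w$, the maximum being over all certificates. Thus $w$ is minimal if and only if $\phi w=|w|$ almost everywhere for some certificate $\phi$.*

P r o o f. The null weights form a closed subspace of $L^1(Z_K)$, and $V_K(f)$ is the distance from $w$ to this subspace. Apply the Hahn–Banach theorem. □

Admitting measures as competitors would not lower $V_K(f)$. Indeed, if a finite signed measure $\mu$ also represents $f$, then $\int\phi_jw=\int\nu_jf=\int\phi_j\,d\mu\le\|\mu\|$.

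## 4 The Ellipsoid Theorem

Call a direction $\mathbf e$ *tame for $w$* if $\operatorname{sgn}w(\mathbf e,\cdot)$ agrees almost everywhere on $I_{\mathbf e}$ with a step function that has finitely many steps and takes only the values $\pm1$. Call $w$ *tame* if its tame directions do not form a null set.

This is a weak requirement. A $C^1$ weight is tame as soon as $w(\mathbf e_0,\cdot)$ has only simple zeros on $I_{\mathbf e_0}$ for a single direction $\mathbf e_0$, since the same then holds for all nearby directions.

We say that $w$ has *full support* if there is no nonempty relatively open $U\subset Z_K$ such that $w=0$ almost everywhere on $U\cup(-U)$. A weight is *analytic* if it is the restriction of a real-analytic function on a neighborhood of $Z_K$.

**Theorem 4.1 (Ellipsoid Theorem)** *For a convex body $K\subset\mathbb R^d$, $d\ge2$, the following are equivalent:*

(i) *$K$ is an ellipsoid;*

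(ii) *some nonzero analytic weight is minimal on $K$;*

(iii) *some tame weight of full support is minimal on $K$;*

(iv) *the functions that have a tame minimal weight form a nonmeagre subset of $C^\infty(K)$.*

*If $K$ is an ellipsoid, there is a nonempty open subset of $C^\infty(K)$ in which every function has infinitely many smooth, odd, tame minimal weights.*

Thus, if $K$ is not an ellipsoid and $f$ is generic, any minimal weight of $f$ behaves badly in almost every direction. As a function of the threshold, it vanishes on a set of positive length or changes sign infinitely often.

**Corollary 4.2** *Let $f\not\equiv0$ be a finite linear combination of Gaussians $\exp(-a_j\|\mathbf x-\mathbf x_j\|^2)$, $a_j>0$. If the convex body $K$ is not an ellipsoid, then $\|w_f\|_{L^1(Z_K)}>V_K(f)$, and the same strict inequality holds for every other analytic weight representing $f$.*

P r o o f. By (2.2), $w_f$ is a finite sum of terms $\psi_j(s-\mathbf e\cdot\mathbf x_j)$. Each $\psi_j$ is the convolution of a function of polynomial growth with a polynomial times a Gaussian, and so is entire. Since $f$ is not constant on $K$, none of its weights is zero. Apply Theorem 4.1. □

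On the ball the minimal weights in (ii) and (iii) can be listed. An *interlacing pair* consists of forms $P(\mathbf e,s)$ and $Q(\mathbf e,s)$ on $\mathbb R^{d+1}$, monic in $s$ and of degrees $n\ge1$ and $n-1$, with the following property. For every $\mathbf e\in S^{d-1}$, the roots $\alpha_i$ of $P(\mathbf e,\cdot)$ and $\beta_i$ of $Q(\mathbf e,\cdot)$ are real and satisfy

$$-1\le\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_{n-1}\le\alpha_n\le1.$$

Forms with this real-rootedness property are hyperbolic in the sense of Gårding [6]. See [12] for interlacers.

**Theorem 4.3** *Let $K=B$.*

(a) *If $wPQ\ge0$ almost everywhere for an interlacing pair $(P,Q)$, then $w$ and $-w$ are minimal. Up to sign, every tame minimal weight of full support is of this kind.*

(b) *If $w$ represents $f$, then*

$$V_B(f)=\sup_{(P,Q)}\int_{Z_B}w\operatorname{sgn}(PQ)=\|w\|_1-2\inf_{(P,Q)}\int_{\{wPQ<0\}}|w|,$$

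*where $(P,Q)$ runs over all interlacing pairs.*

(c) *Every minimal weight is an $L^1$ limit of minimal weights that are polynomials in $(\mathbf e,s)$.*

With $w=w_f$, part (b) gives the exact amount by which the cost of the formula in [8] can be reduced on the ball.

## 5 One change of sign

Let $K=B$. Any odd function of $s$ alone that is bounded by $1$ is a certificate, since its moments are constant for even $k$ and zero for odd $k$. Hence $w_f$ is minimal on $B$ for every radial Schwartz function $f$. This applies in particular to the Gaussian centered at $0$, whose weight $w_f$ is not minimal on any cube.

For $\mathbf x_0\in B$, the function $\operatorname{sgn}(s-\mathbf e\cdot\mathbf x_0)$ on $Z_B$ is also a certificate. Its moments are $1+(-1)^k-2(\mathbf e\cdot\mathbf x_0)^k$. This leads to an explicit correction of the weight.

**Proposition 5.1** *Let $u$ be a continuous weight representing $f$ on $B$, strictly increasing in $s$ for each $\mathbf e$. If $\nabla f(\mathbf x_0)=0$ at an interior point $\mathbf x_0$, then*

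$$w(\mathbf e,s)=u(\mathbf e,s)-u(\mathbf e,\mathbf e\cdot\mathbf x_0) \tag{5.1}$$

*is a minimal weight for $f$.*

P r o o f. By (2.1), $\nabla f(\mathbf x)=\int\mathbf e\,u(\mathbf e,\mathbf e\cdot\mathbf x)\,d\mathbf e$. The subtracted weight represents $\mathbf x\cdot\nabla f(\mathbf x_0)$, and so is null. The sign of $w$ is the certificate $\operatorname{sgn}(s-\mathbf e\cdot\mathbf x_0)$. □

**Proposition 5.2** *Every $f$ in some neighborhood of $\|\mathbf x\|^2$ in $C^\infty(B)$ has infinitely many smooth, odd, tame minimal weights.*

P r o o f. Let $\omega$ be the area of $S^{d-1}$. The weight $2ds/\omega$ represents $\|\mathbf x\|^2$. Extend $f-\|\mathbf x\|^2$ to a smooth $g$ supported in $2B$, with

$$\|g\|_{C^{d+3}}\le C\big\|f-\|\mathbf x\|^2\big\|_{C^{d+3}(B)}$$

(see [16, Chapter VI]). If the rotation $U$ takes the first coordinate vector $\mathbf e_1$ to $\mathbf e$, then (2.2) becomes

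$$w_g(\mathbf e,s)=\int(\triangle^mg)\big(U(\mathbf y+s\mathbf e_1)\big)\kappa(y_1)\,d\mathbf y.$$

Hence $w_g$ is smooth, and $|\partial_sw_g|\le C\|g\|_{C^{d+3}}$ on $Z_B$.

If $f$ is close enough to $\|\mathbf x\|^2$, the weight $u=2ds/\omega+w_g$ satisfies $\partial_su\ge d/\omega$, and $f$ has an interior minimum $\mathbf x_0$. Then (5.1) is smooth, odd and minimal, and

$$|w|\ge(d/\omega)\,|s-\mathbf e\cdot\mathbf x_0|.$$

Let $Y$ be a spherical harmonic of even degree at least $4$. The odd weight $Y(\mathbf e)(s-\mathbf e\cdot\mathbf x_0)$ is null, because $\int Y(\mathbf e)(\mathbf e\cdot(\mathbf x-\mathbf x_0))^2\,d\mathbf e=0$. Adding a small multiple of it to $w$ does not change the sign of $w$. □

## 6 Preliminary lemmas

The first lemma is familiar from the Markov moment problem [11]. For a bounded real function $\psi$ of compact support on $\mathbb R$, put

$$G_\psi(z)=\exp\int\frac{\psi(s)}{z-s}\,ds.$$

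The *jump* of a step function at a point is its right limit minus its left limit.

**Lemma 6.1** *The function $G_\psi$ is rational near $\infty$ if and only if $\psi$ agrees almost everywhere with an integer-valued step function. In that case $G_\psi(z)=\prod_i(z-s_i)^{n_i}$, where $n_i$ is the jump at $s_i$.*

P r o o f. For the indicator of $[a,b]$ we have $G_\psi=(z-a)/(z-b)$. Since $\psi\mapsto G_\psi$ takes sums to products, this proves the formula for step functions.

Conversely, $G_\psi$ is holomorphic and zero-free off a real interval, and $G_\psi(\infty)=1$. If it is rational, it therefore equals $\prod(z-s_i)^{n_i}$ with real $s_i$ and $\sum n_i=0$. The compactly supported step function with these jumps has the same $G$. Taking logarithms near $\infty$, we see that it has the same moments as $\psi$, and so equals $\psi$ almost everywhere. □

The next lemma combines Kronecker's rationality criterion with Fatou's argument for rational power series.

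**Lemma 6.2** *Let $G(\mathbf e,z)=\sum_{j\ge0}g_j(\mathbf e)z^{-j}$ be a formal series in which $g_0=1$ and $g_j$ is a form of degree $j$. Suppose that the directions $\mathbf e\in S^{d-1}$ for which $G(\mathbf e,\cdot)$ is rational do not form a null set. Then*

$$G(\mathbf e,z)=\prod_{i=1}^rp_i(\mathbf e,z)^{n_i}$$

*for all $\mathbf e$, where the $n_i$ are nonzero integers and the $p_i$ are distinct irreducible forms in $(\mathbf e,z)$, monic in $z$.*

P r o o f. Write $t=1/z$ and $A=\mathbb R[\mathbf e]$, and regard $G$ as an element of $A[[t]]$. If $G(\mathbf e,\cdot)$ is a quotient of polynomials in $t$ of degree at most $n$, then the $n+1$ columns of the infinite matrix

$$\big(g_{j-i}(\mathbf e)\big)_{j>n,\ 0\le i\le n}$$

are linearly dependent. For some $n$ this happens on a subset of the sphere that is not null. The minors of order $n+1$ are forms, so they vanish identically. Hence the columns are dependent over the field of fractions of $A$, and $DG=N$ with $D,N\in A[t]$ and $D\ne0$.

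Cancel the common factors of $D$ and $N$. No prime of $A$ then divides $D$, since it would also divide $N=DG$. By Gauss's lemma, $D$ and $N$ are coprime over the field of fractions. So there are $X,Y\in A[t]$ and $0\ne a\in A$ with $XN+YD=a$. Thus $DH=a$, where $H=XG+Y\in A[[t]]$.

If a prime $\pi$ divides $a$, then it divides $H$, because $(A/\pi)[[t]]$ is an integral domain in which $D\neq0$. Cancelling the prime factors of $a$ one at a time shows that $D$ is invertible in $A[[t]]$. Its constant term is therefore a nonzero real number. We normalize so that $D(\mathbf e,0)=N(\mathbf e,0)=1$.

This normalized coprime pair is unique. Since $G$ is invariant under $(\mathbf e,t)\mapsto(\lambda\mathbf e,t/\lambda)$, so are $D$ and $N$. Multiplying both by a suitable power of $z$ gives forms in $(\mathbf e,z)$ that are monic in $z$. Their irreducible factors are forms that do not vanish at $(0,1)$, and can be scaled to be monic in $z$. □

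**Lemma 6.3** *For all $f$ outside a meagre subset of $C^\infty(K)$, every weight representing $f$ has full support.*

P r o o f. Fix a nonempty open subset $U$ of the interior of $Z_K$ and an integer $M$. Let $X$ be the set of $f\in C^\infty(K)$ that have a weight of cost at most $M$ vanishing on $U\cup(-U)$. Countably many pairs $(U,M)$ suffice, so we need only show that $X$ is nowhere dense.

If it is not, then its closure, being convex and symmetric, contains a neighborhood of $0$. Hence there are $r$ and $C$ such that

$$\Big|\int f\nu\Big|\le C\|f\|_{C^r(K)}\sup_{(\mathbf e,s)\notin U\cup(-U)}\Big|\int_{\mathbf e\cdot\mathbf x\ge s}\nu\Big| \tag{6.1}$$

for all $f\in C^\infty(K)$ and all smooth $\nu$ supported in $K$ with $\int\nu=0$.

Choose $(\mathbf e_0,s_0)\in U$ and an interior point $\mathbf x_0$ of $K$ with $\mathbf e_0\cdot\mathbf x_0=s_0$. Take $\delta>0$ so small that $\mathbf x_0+\delta B\subset K$, and that $(\mathbf e,s)\in U$ whenever $\|\mathbf e-\mathbf e_0\|<\delta$ and the hyperplane meets this ball. Let $\chi\ge0$ be a nonzero smooth function supported in the ball, and put

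$$f(\mathbf x)=\cos(\lambda\mathbf e_0\cdot\mathbf x),\qquad \nu=\mathbf e_0\cdot\nabla\big(\chi(\mathbf x)\sin(\lambda\mathbf e_0\cdot\mathbf x)\big).$$

Then $\int f\nu=\lambda\int\chi\sin^2(\lambda\mathbf e_0\cdot\mathbf x)\to\infty$ as $\lambda\to\infty$, while $\|f\|_{C^r(K)}=O(\lambda^r)$. By the divergence theorem,

$$\int_{\mathbf e\cdot\mathbf x\ge s}\nu=-(\mathbf e\cdot\mathbf e_0)\int_{\mathbf e\cdot\mathbf x=s}\chi(\mathbf x)\sin(\lambda\mathbf e_0\cdot\mathbf x).$$

For $(\mathbf e,s)\notin U\cup(-U)$, either the hyperplane misses the support of $\chi$, or both $\|\mathbf e-\mathbf e_0\|$ and $\|\mathbf e+\mathbf e_0\|$ are at least $\delta$. In the second case the component of $\mathbf e_0$ along the hyperplane has length bounded below. Repeated integration by parts then shows that the integral is $O(\lambda^{-r-1})$, uniformly in $(\mathbf e,s)$. This contradicts (6.1). □

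## 7 Proof of the Ellipsoid Theorem

The weight $s$ is minimal on $B$, so (i) implies (ii). Proposition 5.2 shows that (i) implies (iv) and gives the last assertion of the theorem. Lemma 6.3 shows that (iv) implies (iii).

Since $d\ge2$, the set $Z_K$ is connected. A nonzero analytic weight is therefore nonzero almost everywhere, and has finitely many zeros on $I_{\mathbf e}$ for almost every $\mathbf e$. So (ii) implies (iii).

It remains to prove that (iii) implies (i). Let $w$ be a tame minimal weight of full support, and let $\phi$ be a certificate with $\phi w=|w|$.

### 7.1 The certificate is algebraic

Regard the moments of $\phi$ as forms, and set

$$G(\mathbf e,z)=\exp\sum_{k\ge1}\frac{m_k(\mathbf e)}{k\,z^k}=\sum_{j\ge0}g_j(\mathbf e)z^{-j}.$$

Each $g_j$ is a form of degree $j$. For almost every $\mathbf e$, this series is the expansion of $G_{\phi(\mathbf e,\cdot)}$ at $\infty$.

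In almost every tame direction, $\phi(\mathbf e,\cdot)$ is a step function with values $\pm1$ on $I_{\mathbf e}$ and $0$ elsewhere. By Lemma 6.1, $G(\mathbf e,\cdot)$ is rational for these directions. Lemma 6.2 now gives $G=\prod p_i^{n_i}$ for *all* directions.

The form $p=\prod p_i$ is square-free and monic in $z$, so its discriminant in $z$ is a nonzero form. Let $O\subset S^{d-1}$ be the open set of full measure on which the discriminant does not vanish. For $\mathbf e\in O$ the roots of $p(\mathbf e,\cdot)$ are simple, so each is a zero or a pole of $G(\mathbf e,\cdot)$.

By Lemma 6.1, these roots are real for almost every $\mathbf e$, and hence for every $\mathbf e$ by continuity. The same lemma shows that $\phi$ agrees almost everywhere with

$$\sigma(\mathbf e,s)=\sum_in_i\,\#\{\text{roots of }p_i(\mathbf e,\cdot)\text{ smaller than }s\}.$$

The function $\sigma$ is locally constant on the open set

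$$\Omega=\{(\mathbf e,s):\mathbf e\in O,\ p(\mathbf e,s)\ne0\}.$$

It vanishes on $\Omega\setminus Z_K$, because $\phi$ does. Since $\phi$ is odd, $|\phi|=1$ almost everywhere on the set where $w(\mathbf e,s)\ne0$ or $w(-\mathbf e,-s)\ne0$. By full support, this set meets every nonempty open subset of $Z_K$ in positive measure. Hence $|\sigma|=1$ at every point of $\Omega$ interior to $Z_K$.

### 7.2 Separating the boundary by parity

Fix $\mathbf e\in O$. Apart from finitely many points, $\sigma(\mathbf e,\cdot)$ equals $0$ outside $I_{\mathbf e}$ and $\pm1$ inside. Its jumps are therefore $\pm1$ at the two ends of $I_{\mathbf e}$ and $\pm2$ at every other point of discontinuity. Its jump at a root of $p_i(\mathbf e,\cdot)$ is $n_i$. It follows that

$$S(\mathbf e,z)=\prod_{n_i\text{ odd}}p_i(\mathbf e,z)$$

has exactly two roots, both simple, namely $h(\mathbf e)$ and $-h(-\mathbf e)$.

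Since $S$ is a form monic in $z$, it has degree two. Completing the square gives

$$S(\mathbf e,z)=(z-\mathbf c\cdot\mathbf e)^2-q(\mathbf e)$$

for a vector $\mathbf c$ and a quadratic form $q$. Thus

$$h(\mathbf e)=\mathbf c\cdot\mathbf e+\sqrt{q(\mathbf e)},\qquad 2\sqrt{q(\mathbf e)}=h(\mathbf e)+h(-\mathbf e)$$

on $O$, and by continuity on the whole sphere. The width $h(\mathbf e)+h(-\mathbf e)$ is positive, so $q$ is positive definite. Therefore $h$ is the support function of an ellipsoid centered at $\mathbf c$. □

## 8 The ball, the cube, and weights that are not tame

We first prove Theorem 4.3.

P r o o f o f (a). Let $(P,Q)$ be an interlacing pair. The moments of $\operatorname{sgn}(PQ)$ on $Z_B$ are

$$m_k=1+(-1)^k-2\sum_i\alpha_i^k+2\sum_i\beta_i^k.$$

By Newton's identities, the two power sums are forms of degree $k$. So $\operatorname{sgn}(PQ)$ is a certificate, and Lemma 3.2 proves the first assertion.

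For the converse, apply Section 7 with $K=B$. Now $S=z^2-\|\mathbf e\|^2$, which is irreducible because $d\ge2$. The two end jumps of $\sigma$ are therefore equal. After replacing $w$ by $-w$ if necessary, both are $-1$. The interior jumps then alternate $+2,-2,\dots,+2$. Put

$$P=\prod_{n_i=2}p_i,\qquad Q=\prod_{n_i=-2}p_i.$$

Their roots interlace in $(-1,1)$ for $\mathbf e\in O$, and interlace weakly in $[-1,1]$ for all $\mathbf e$ by continuity. Finally, $\phi=\operatorname{sgn}(PQ)$ almost everywhere on $Z_B$. □

P r o o f o f (b). The two expressions in (b) are equal because $PQ\neq0$ almost everywhere. By Lemma 3.2, it suffices to show that every certificate $\phi$ is a weak-star limit of certificates $\operatorname{sgn}(PQ)$.

*A bounded analytic function.* For $|\zeta|<1$, put $z=(\zeta+\zeta^{-1})/2$ and

$$F(\mathbf e,\zeta)=\exp\Big(\frac12\int_{-1}^1\frac{\phi(\mathbf e,s)}{z-s}\,ds\Big).$$

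For almost every $\mathbf e$, the imaginary part of the integral has absolute value less than $\pi$. Hence $\operatorname{Re}F>0$, and

$$g=\frac{F-1}{F+1}=\sum_{k\ge1}c_k(\mathbf e)\zeta^k$$

satisfies $|g|<1$ in the disc.

Since $1/z=2\zeta/(1+\zeta^2)$, the coefficient of $\zeta^j$ in $\log F$ is a linear combination of the $m_k$ with $k\le j$ and $j-k$ even. On the sphere it is therefore a form of degree $j$. Consequently each $c_k$ is a form of degree $k$.

Take the damped Fejér means

$$g^{(n)}=\sum_{k=1}^{n-1}c_{n,k}\zeta^k,\qquad c_{n,k}=\Big(1-\frac1n\Big)\Big(1-\frac kn\Big)c_k.$$

They satisfy $|g^{(n)}|\le1-1/n$ on the closed disc for almost every $\mathbf e$, and so for every $\mathbf e$ by continuity.

*Construction of the pairs.* With $T_j$ and $U_j$ the Chebyshev polynomials, define

$$P_n=2^{1-n}\Big(T_n(s)+\sum_{k=1}^{n-1}c_{n,k}T_{n-k}(s)\Big),\qquad Q_n=2^{1-n}\Big(U_{n-1}(s)-\sum_{k=1}^{n-1}c_{n,k}U_{n-1-k}(s)\Big).$$

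Each $T_j$ and $U_j$ has the parity of $j$. After inserting powers of $\|\mathbf e\|^2$, these are thus forms of degrees $n$ and $n-1$, monic in $s$. For $\zeta=\exp(i\theta)$ and $s=\cos\theta$,

$$2^{n-1}(P_n+i\sin\theta\,Q_n)=\zeta^n\big(1+\zeta^{-2n}g^{(n)}(\zeta)\big).$$

The last factor has positive real part and is real at $\theta=0$ and $\theta=\pi$. So a continuous argument of the right side goes from $0$ to $n\pi$ as $\theta$ goes from $0$ to $\pi$. Its first passages through $\pi/2,\pi,\dots,(n-\frac12)\pi$ give $n$ roots of $P_n$ alternating with $n-1$ roots of $Q_n$ in $(-1,1)$. These are all the roots, so $(P_n,Q_n)$ is an interlacing pair.

*Convergence.* For $z=(\zeta+\zeta^{-1})/2$ we have

$$2^n\zeta^nP_n(\mathbf e,z)=1+g^{(n)}+O(\zeta^{n+1}),$$

$$2^{n-1}\zeta^n(\zeta^{-1}-\zeta)Q_n(\mathbf e,z)=1-g^{(n)}+O(\zeta^{n+1}).$$

Let $\phi_n=\operatorname{sgn}(P_nQ_n)$ on $Z_B$. Lemma 6.1 gives

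$$G_{\phi_n(\mathbf e,\cdot)}(z)=\frac{P_n^2}{(z^2-1)Q_n^2}=\Big(\frac{1+g^{(n)}}{1-g^{(n)}}\Big)^2+O(\zeta^{n+1}).$$

Each Taylor coefficient in $\zeta$ therefore converges to the corresponding coefficient of $F^2=G_{\phi(\mathbf e,\cdot)}$. Hence, for almost every $\mathbf e$, every moment of $\phi_n(\mathbf e,\cdot)$ converges to that of $\phi(\mathbf e,\cdot)$.

Since $|\phi_n|\le1$ and polynomials are dense in $L^1[-1,1]$, the convergence is weak-star on almost every segment $I_{\mathbf e}$. By dominated convergence it is weak-star on $Z_B$. □

P r o o f o f (c). Let $w$ be minimal and $\varepsilon>0$. By (b), there is an interlacing pair with $\int_{\{wPQ<0\}}|w|<\varepsilon$. Let $w'$ equal $w$ where $wPQ>0$, and zero elsewhere.

The function $\sqrt{w'/(PQ)}$ belongs to $L^2(|PQ|\,d\mathbf e\,ds)$, so it is a limit in that space of polynomials $A_j$. Then $PQA_j^2\to w'$ in $L^1(Z_B)$, and each $PQA_j^2$ is minimal by (a). □

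On a cube, even the simplest function of Section 5 loses all of its minimal weights.

**Proposition 8.1** *Let $K=[-1,1]^d$, $d\ge2$, and $f(\mathbf x)=\|\mathbf x\|^2$. Then $V_K(f)=2d$, but no weight representing $f$ has cost $2d$.*

P r o o f. Let $\rho\ge0$ be a function on the sphere with integral $d$, invariant under permutations and sign changes of the coordinates. The weight $2s\rho(\mathbf e)$ represents $f$ at cost $2\int\rho h^2$. This tends to $2d$ as $\rho$ concentrates near the coordinate directions.

For any weight $w$ representing $f$, formula (2.1) gives

$$2\|\mathbf x\|^2=f(\mathbf x)+f(-\mathbf x)-2f(0)=\int_{\{|s|\le|\mathbf e\cdot\mathbf x|\}}w\operatorname{sgn}s,\qquad\mathbf x\in K. \tag{8.1}$$

Taking $\mathbf x$ to be a vertex shows that $\|w\|_1\ge2d$.

Suppose that equality holds. Then $w\operatorname{sgn}s=|w|$ almost everywhere. Regard $\mathbf a=\mathbf e/s$ as a random vector under the probability density $|w|/(2d)$. By (8.1),

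$$\Pr(|\mathbf a\cdot\mathbf x|\ge1)=\|\mathbf x\|^2/d\qquad(\mathbf x\in K).$$

Thus, for every $t\ge1$, every vertex $\mathbf v$ and every index $i$,

$$\Pr(|\mathbf a\cdot\mathbf v|\ge t)=t^{-2},\qquad\Pr(|a_i|\ge t)=t^{-2}/d.$$

Put $M=\max_i|a_i|$. Choosing signs one at a time, each opposing the current partial sum, gives a vertex with $|\mathbf a\cdot\mathbf v|\le M$. Hence $M\ge1$ almost surely. The expected number of indices with $|a_i|\ge1$ is one, so almost surely there is exactly one. Therefore $M$ has the same distribution as each $|\mathbf a\cdot\mathbf v|$, and this distribution has finite mean.

The average of $|\mathbf a\cdot\mathbf v|$ over the vertices is at least $M$. Their expectations agree, so they are equal almost surely. By concavity, the average of $|\mathbf a\cdot\mathbf v|^{1/2}$ is at most $M^{1/2}$, and again the expectations agree. Strict concavity now gives $|\mathbf a\cdot\mathbf v|=M$ for every vertex.

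Averaging the squares yields $\|\mathbf a\|=M$. So $\mathbf e$ is almost surely a coordinate direction, which is impossible because these directions form a null set. □

Neither hypothesis in Theorem 4.1(iii) can be omitted. On the cube, for a vertex $\mathbf v$, the function

$$\vartheta(\mathbf e\cdot\mathbf v-s)-\vartheta(-\mathbf e\cdot\mathbf v-s)$$

is a certificate with values in $\{0,\pm1\}$, and hence is itself a minimal weight. It is tame, since it equals $1$ almost everywhere on $I_{\mathbf e}$ for $\mathbf e$ in the orthant of $\mathbf v$. So full support is needed. The next result shows that tameness is needed too.

**Proposition 8.2** *Every convex body has a minimal weight $w$ with $|w|=1$ almost everywhere.*

P r o o f. In the weak topology of $L^2(Z_K)$, the certificates form a compact metrizable space. The function $\phi\mapsto\int\phi^2$ is bounded and lower semicontinuous there, so it has a point of continuity $\phi$. We claim that $|\phi|=1$ almost everywhere. Then $w=\phi$ is minimal by Lemma 3.2.

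Suppose not. The interior of $Z_K$ is covered by countably many sets $Z_{B'}$ with $B'\subset K$ a ball. After a translation and a dilation, we may therefore assume that $B\subset K$ and

$$\eta=\int_{Z_B}(1-|\phi|)^2>0.$$

Multiplying the approximations of Lemma 3.1 by $1-1/j$ gives continuous certificates $\phi_j\to\phi$ in $L^2$ with $\sup|\phi_j|<1$. Choose polynomials $A_j(\mathbf e,s)=A_j(-\mathbf e,-s)$ such that

$$\tfrac12(1-|\phi_j|)\le A_j\le1-|\phi_j|\quad\text{on }Z_B.$$

For even $n>2\deg A_j$, let $\psi_{j,n}=A_j(\mathbf e,s)\sin(n\arccos s)$ on $Z_B$, and zero elsewhere. This function is odd.

The factor $\sin(n\arccos s)$ is orthogonal on $[-1,1]$ to polynomials of degree less than $n-1$. So the $k$-th moment of $\psi_{j,n}$ vanishes for $k<n-\deg A_j$. For larger $k$ it is a polynomial in $\mathbf e$ of degree at most $\deg A_j\le k$, with the parity of $k$. On the sphere it thus agrees with a form of degree $k$. Hence $\phi_j+\psi_{j,n}$ is a certificate.

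As $n\to\infty$, we have $\psi_{j,n}\to0$ weakly and $\int\psi_{j,n}^2\to\frac12\int_{Z_B}A_j^2$. A diagonal sequence of these certificates therefore converges weakly to $\phi$, while the lower limit of its squared norms is at least $\int\phi^2+\eta/8$. This contradicts continuity at $\phi$. □

We conclude with the relation to earlier work. Boman [3] proved that if the Radon transform of a nonzero compactly supported distribution is supported on the tangent hyperplanes of a bounded convex domain, then the domain is an ellipsoid. He too uses moment conditions and Hankel determinants. A related characterization is due to Koldobsky, Merkurjev and Yaskin [10]. In our setting the Radon transform $-\partial_s\phi$ is also carried by an unknown number of interior sheets, so Boman's theorem does not apply. The exponential transform and the parity argument of Section 7.2 separate those sheets from the boundary.

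The proof of Theorem 4.3(b) adapts Rudin's approximation of bounded analytic functions by rational inner functions [15, Chapter 5]. Proposition 8.2 is an analogue of Aleksandrov's existence theorem for inner functions [1], and its proof uses the continuity-point method of Kirchheim [9].

For rectified linear units, E and Wojtowytsch [5] observed that $\|\mathbf x\|^2$ has many representations on the disc, and Wojtowytsch [17] studied a radial minimization problem. Del Grande, Brune and Carioni [4] use certificates to obtain sparsity and uniqueness when only finitely many values are prescribed. We know of no earlier result connecting the regularity of minimal weights with the shape of the domain.

## 9 Discussion

The formula of [8] gives a regular weight with no reference to a domain. Once least $L^1$ cost is demanded on a convex body, analyticity can be retained only on ellipsoids, and even there the changes of sign must lie on an algebraic hypersurface.

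Two questions remain open. On a body other than an ellipsoid, a generic smooth function either has no minimal weight or has only minimal weights that are not tame. We have not determined which alternative is typical. On the ball, the smooth functions with a tame minimal weight contain a nonempty open set, but we do not know whether they are dense in $C^\infty(B)$. Theorem 4.3(c) gives approximation only in the $L^1$ norm of the weights.
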